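\documentclass[journal,twoside]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\diam}{diam}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nnorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ev}[2][]{\mathbb{E}_{#1}\left[#2\right]}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\e}{\bm{e}}
\newcommand{\uv}{\bm{u}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sw}{\mathrm{subW}}
\newcommand{\pmin}{\underline{p}}
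\newcommand{\pmax}{\bar{p}}

\begin{document}

\title{A Short Proof of High Probability Convergence for Stochastic Operators with Sub-Weibull Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the high probability bound of Bastianello, Madden, Carli and Dall'Anese for time-varying contractions with random coordinate updates and sub-Weibull errors. Their hypothesis on products of random contraction factors turns out to force every single factor below a constant smaller than one. The random products then drop out of the analysis, and the inequalities of Minkowski and Markov finish the proof. Under the same hypotheses, the power of $\log(1/\delta)$ improves from $\theta+1$ to $\theta/2$, and the resulting confidence multiplier is optimal. The original bound therefore follows for every pair $(\theta,\delta)$ for which it is true. Its printed constant is too small when $\theta$ is large relative to $\log(2/\delta)$, and we supply the correct one. Short proofs of the two accompanying mean bounds, and of a high probability bound for averaged operators, are also given.
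\end{abstract}

%------------------------------------------------------------
\section{Introduction}\label{sec:introduction}
Optimization and learning algorithms seldom run exactly as designed. In federated learning, for example, some agents miss a round, others return inexact gradients, and the data change while training is under way. When the ideal algorithm is viewed as a fixed point iteration, these effects become random coordinate updates \cite{combettes,bianchi}, additive errors, and a drift of the fixed point.

Bastianello, Madden, Carli and Dall'Anese \cite{source} treat all three through the iteration
\begin{equation}\label{eq:prototype}
 x_i^{\ell+1}=\begin{cases}
  \T_i^{\ell+1}\x^\ell+e_i^\ell & \text{w.p. } p_i\\
  x_i^\ell & \text{w.p. } 1-p_i,
 \end{cases}
\end{equation}
where $\norm{\e^\ell}^2$ is sub-Weibull \cite{vladimirova} with tail parameter $\theta$. Their central result, \cite[Proposition~3]{source}, concerns contractive operators.\footnote{Numbering and constants refer to the revised arXiv text that bears the journal title. The first arXiv version has different hypotheses.} It bounds the distance from the current fixed point, with probability $1-\delta$, by a quantity that grows like $\log^{\theta+1}(2/\delta)$. The proof expands the error into sums of products of random contraction factors and errors. It tracks two sub-Weibull parameters through this expansion, using closure rules for scalings, sums, independent products and powers. Finally, it appeals to an equivalence between moment and tail conditions from \cite{wong}.

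The closest related analyses use the same sub-Weibull calculus. Ospina, Bastianello and Dall'Anese \cite{ospina} handle the random products caused by intermittent updates. Kim, Madden and Dall'Anese \cite{kim} unroll a recursion whose contraction factor is deterministic from the outset, which is the situation to which we will reduce. Concentration results for stochastic approximation \cite{chen,agrawal}, including the elementary treatment in \cite{chandak}, concern diminishing step-sizes and a static solution. We know of no other proof of \cite[Proposition~3]{source}.

Our starting point is that the expansion is unnecessary. The hypothesis on the i.i.d.\ factors $\eta$ gives $\ev{|\eta|^m}\leq m\chi^m$ for all $m$, and so $\eta\leq\chi<1$ almost surely. The principle behind this observation is classical: expanding factors produce power-law tails \cite{kesten}, whereas factors bounded by one can give thin tails \cite{goldie}; see \cite{durmus,chen,agrawal} for algorithmic versions. Optimizing Markov's inequality over the order of the moment is standard as well \cite{philips,durmus}. What we add is the reduction, together with its consequences for \eqref{eq:prototype}.

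\vspace{.2cm}
\noindent\textbf{Contributions.}
\begin{enumerate}
 \item We prove a stronger form of \cite[Proposition~3]{source} from the triangle, Minkowski and Markov inequalities. No product rule, moment--tail equivalence, or independence of the errors is needed.
 \item We show that our confidence multiplier is the smallest possible. This recovers the bound printed in \cite{source} whenever that bound is true, in particular for $\theta+1\leq4\log(2/\delta)$, and corrects it otherwise.
 \item With the same one-step estimates we reprove the mean bounds of \cite{source}, and obtain high probability bounds for averaged operators and for updates that are only non-expansive.
\end{enumerate}

\vspace{.2cm}
\noindent\textbf{Organization.} Sections~\ref{sec:preliminaries} and~\ref{sec:framework} set out the notation and the model. Section~\ref{sec:mean} treats convergence in mean, and Section~\ref{sec:hp} convergence in high probability. Propositions~\ref{pr:mean}--\ref{pr:averaged-hp} are numbered like their counterparts in \cite{source}. The main result, Proposition~\ref{pr:main}, is proved where it is stated and does not depend on Section~\ref{sec:mean}. The other proofs are in the appendices.

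%------------------------------------------------------------
\section{Preliminaries}\label{sec:preliminaries}

\subsection{Operators}
Let $\Hs=\Hs_1\oplus\cdots\oplus\Hs_n$ be a direct sum of Hilbert spaces of any dimension, with $\norm{\x}^2=\sum_i\norm{x_i}^2$ and identity $\I$. For an operator $\T:\D\to\D$ on a set $\D\subseteq\Hs$, we write $\T_i\x$ for the $i$-th block of $\T\x$, and $\fix(\T)$ for the set of fixed points.

\begin{definition}[Contractive, averaged]
Let $\zeta,\alpha\in(0,1)$. We call $\T$ \emph{$\zeta$-contractive} if $\norm{\T\x-\T\y}\leq\zeta\norm{\x-\y}$ on $\D$, and \emph{$\alpha$-averaged} if, on $\D$,
\[
 \norm{\T\x-\T\y}^2\leq\norm{\x-\y}^2-\tfrac{1-\alpha}{\alpha}\norm{(\I-\T)\x-(\I-\T)\y}^2.
\]
\end{definition}

\subsection{Probability}
For a real random variable $x$ and a real $k\geq1$, let $\norm{x}_k=\ev{|x|^k}^{1/k}$. Minkowski's inequality is the triangle inequality for this norm. Markov's inequality, applied to $|x|^{2k}$, gives
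\begin{equation}\label{eq:markov}
 \pr{|x|>\delta^{-1/(2k)}\norm{x}_{2k}}\leq\delta,\qquad\delta\in(0,1).
\end{equation}

\begin{definition}[Sub-Weibull]
For $\theta\geq0$ and $\nu>0$, the notation $x\sim\sw(\theta,\nu)$ means that $\norm{x}_k\leq\nu k^\theta$ for every real $k\geq1$.
\end{definition}

Our confidence multiplier will be
\begin{equation}\label{eq:K}
 K(\theta,\delta):=\inf_{k\geq1}k^{\theta/2}\delta^{-1/(2k)}\geq1.
\end{equation}
The derivative in $k$ has the sign of $\theta k-\log(1/\delta)$, so
\begin{equation}\label{eq:K-explicit}
 K(\theta,\delta)=\begin{cases}
  1 & \theta=0,\\
  \left(\eu\log(1/\delta)/\theta\right)^{\theta/2} & 0<\theta\leq\log(1/\delta),\\
  \delta^{-1/2} & \theta\geq\log(1/\delta).
 \end{cases}
\end{equation}

%------------------------------------------------------------
\section{Stochastic Operator Framework}\label{sec:framework}

\subsection{Model and assumptions}
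The model is that of \cite{source}. Given deterministic operators $\T^\ell:\D\to\D$ and a deterministic $\x^0$, iteration \eqref{eq:prototype} means
\begin{equation}\label{eq:update}
\begin{split}
 x_i^{\ell+1}&=\hat{\T}_i^{\ell+1}\x^\ell+u_i^\ell e_i^\ell,\\
 \hat{\T}_i^{\ell+1}\x&:=(1-u_i^\ell)x_i+u_i^\ell\T_i^{\ell+1}\x,
\end{split}
\end{equation}
with random $\uv^\ell\in\{0,1\}^n$ and $\e^\ell\in\Hs$. Throughout, $\{\x^\ell\}_{\ell\in\N}$ denotes this sequence. It is understood to stay in $\D$, as it must for \eqref{eq:update} to be defined. We put $\varepsilon_\ell:=\norm{\e^\ell}$.

\begin{assumption}[Updates and errors]\label{as:stochastic}
The sequences $\{\uv^\ell\}$ and $\{\e^\ell\}$ are mutually independent and each is i.i.d., with $p_i:=\pr{u_i^\ell=1}>0$ and $\ev{\varepsilon_\ell^2}\leq\nu^2$.
\end{assumption}

\begin{assumption}[Contractive set-up]\label{as:contractive}
Each $\T^\ell$ is $\zeta$-contractive on $\D=\Hs$, and the fixed points $\bar{\x}^\ell$ satisfy $\norm{\bar{\x}^{\ell+1}-\bar{\x}^\ell}\leq\sigma$.
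\end{assumption}

\begin{assumption}[Averaged set-up]\label{as:averaged}
Each $\T^\ell$ is $\alpha$-averaged on a compact convex set $\D$, and every point of $\fix(\T^{\ell+1})$ is within distance $\sigma$ of $\fix(\T^\ell)$.
\end{assumption}

In the averaged set-up the fixed sets are non-empty and compact. For a bound at time $\ell$, we choose $\bar{\x}^h\in\fix(\T^h)$ backwards from $h=\ell+1$, so that $\norm{\bar{\x}^{h+1}-\bar{\x}^h}\leq\sigma$. The results hold for any such deterministic chain.

\subsection{One-step estimates}
Let $\pmin=\min_ip_i$, $\pmax=\max_ip_i$ and $\kappa=\sqrt{\pmax/\pmin}$. We use the scaled norm of \cite{combettes,bianchi,source}, multiplied for convenience by $\sqrt{\pmin}$:
\begin{equation}\label{eq:norms}
 \nnorm{\x}^2:=\sum_{i=1}^n\frac{\pmin}{p_i}\norm{x_i}^2,\qquad
 \nnorm{\x}\leq\norm{\x}\leq\kappa\nnorm{\x}.
\end{equation}
The hypotheses that involve this norm are homogeneous, so the normalization does not alter them. Define
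\begin{gather*}
 d_\ell:=\nnorm{\x^\ell-\bar{\x}^\ell},\qquad
 a_\ell:=\nnorm{\x^\ell-\bar{\x}^{\ell+1}},\\
 b_\ell:=\nnorm{\hat{\T}^{\ell+1}\x^\ell-\bar{\x}^{\ell+1}}.
\end{gather*}
These are the errors at the start of a step, after the fixed point has moved, and after the noiseless update. By the triangle inequality and \eqref{eq:norms},
\begin{equation}\label{eq:triangle}
 a_\ell\leq d_\ell+\sigma,\qquad d_{\ell+1}\leq b_\ell+\varepsilon_\ell.
\end{equation}
Each result below combines \eqref{eq:triangle} with a comparison of $b_\ell$ and $a_\ell$.

%------------------------------------------------------------
\section{Mean Convergence Analysis}\label{sec:mean}

\subsection{Results}
Let $\rho:=\sqrt{1-\pmin+\pmin\zeta^2}\in(0,1)$ in the contractive set-up, and $\Delta:=\sup_{\x,\y\in\D}\nnorm{\x-\y}$ in the averaged one. The cumulative fixed point residual is
\[
 R_\ell:=\frac1{\ell+1}\sum_{h=0}^\ell\norm{(\I-\T^{h+1})\x^h}^2.
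\]

\begin{proposition}[Mean -- contractive operators]\label{pr:mean}
Under Assumptions~\ref{as:stochastic} and~\ref{as:contractive}, for every $\ell\in\N$,
\begin{multline*}
 \ev{\norm{\x^\ell-\bar{\x}^\ell}^2}^{1/2}\\
 \leq\kappa\left(\rho^\ell\norm{\x^0-\bar{\x}^0}+\frac{1-\rho^\ell}{1-\rho}(\rho\sigma+\nu)\right).
\end{multline*}
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:mean}.
\end{proof}

\begin{proposition}[Mean -- averaged operators]\label{pr:averaged}
Under Assumptions~\ref{as:stochastic} and~\ref{as:averaged}, for every $\ell\in\N$,
\[
 \ev{R_\ell}\leq\frac{\alpha}{\pmin(1-\alpha)}\left(\frac{\norm{\x^0-\bar{\x}^0}^2}{\ell+1}+2\Delta(\sigma+\nu)\right).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:averaged}.
\end{proof}

\subsection{Discussion}
These statements imply \cite[Propositions~1 and~2]{source}. The first has the same right-hand side as there, but bounds the root mean square instead of the mean. The second has $\Delta\leq\diam(\D)$ in place of $\diam(\D)$ and omits a term $\sigma^2+\nu^2$. Both rest on the conditional expectation identity already used in \cite{combettes,bianchi,source}.

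%------------------------------------------------------------
\section{High Probability Convergence Analysis}\label{sec:hp}

\begin{assumption}[Sub-Weibull errors]\label{as:subweibull}
Assumption~\ref{as:stochastic} holds and $\varepsilon_\ell^2\sim\sw(\theta,\nu^2)$, that is,
\begin{equation}\label{eq:noise}
 \norm{\varepsilon_\ell}_{2k}\leq\nu k^{\theta/2},\qquad k\geq1.
\end{equation}
\end{assumption}

\subsection{Contractive set-up}
The hypotheses of the main result are those of \cite[Proposition~3]{source}, except that \eqref{eq:eta} is required only along the trajectory.

\begin{proposition}[High prob. -- contractive operators]\label{pr:main}
Let Assumptions~\ref{as:contractive} and~\ref{as:subweibull} hold. Suppose there are i.i.d.\ random variables $\eta(1),\eta(2),\ldots$ and constants $\gamma,\chi\in(0,1)$ such that, for all $\ell\geq0$ and $m\geq1$,
\begin{gather}
 \nnorm{\hat{\T}^{\ell+1}\x^\ell-\bar{\x}^{\ell+1}}\leq\eta(\ell+1)\nnorm{\x^\ell-\bar{\x}^{\ell+1}},\label{eq:eta}\\
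 \eta(1)\cdots\eta(m)\sim\sw(\gamma^m,\chi^m).\label{eq:products}
\end{gather}
Then for every $\ell\in\N$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{multline}\label{eq:main}
 \norm{\x^\ell-\bar{\x}^\ell}\leq\kappa\bigg(\chi^\ell\norm{\x^0-\bar{\x}^0}\\
 +\frac{1-\chi^\ell}{1-\chi}\big(\chi\sigma+K(\theta,\delta)\nu\big)\bigg).
\end{multline}
\end{proposition}
\begin{proof}
Let $\eta$ be any one of the factors. Since they are i.i.d., \eqref{eq:products} at moment order $m$ gives
\[
 \ev{|\eta|^m}=\norm{\eta(1)\cdots\eta(m)}_m\leq m\chi^m.
\]
For $t>\chi$ it follows that $\pr{\eta\geq t}\leq m(\chi/t)^m\to0$ as $m\to\infty$. Hence $\eta\leq\chi$ almost surely.

By \eqref{eq:triangle} and \eqref{eq:eta}, we then have $d_{h+1}\leq\chi d_h+\chi\sigma+\varepsilon_h$ almost surely. With $g:=(1-\chi^\ell)/(1-\chi)$, this yields
\[
 d_\ell\leq\chi^\ell d_0+g\chi\sigma+S,\qquad S:=\sum_{h=0}^{\ell-1}\chi^{\ell-1-h}\varepsilon_h.
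\]

Minkowski's inequality and \eqref{eq:noise} give $\norm{S}_{2k}\leq g\nu k^{\theta/2}$. By \eqref{eq:markov}, for every $k\geq1$,
\[
 \pr{S\leq g\nu k^{\theta/2}\delta^{-1/(2k)}}\geq1-\delta.
\]
Distribution functions are right-continuous, so we may replace the threshold by its infimum $g\nu K(\theta,\delta)$. Now \eqref{eq:norms} gives \eqref{eq:main}.
\end{proof}

The proof uses nothing about the errors except \eqref{eq:noise}. They may depend arbitrarily on each other, on the iterates, and on the updates.

\subsubsection{Recovering the original bound}
The conclusion of \cite[Proposition~3]{source} is that, with probability $1-\delta$,
\begin{equation}\label{eq:original}
 \norm{\x^\ell-\bar{\x}^\ell}\leq\kappa M\Big(\chi^\ell\norm{\x^0-\bar{\x}^0}+\tfrac{1-\chi^\ell}{1-\chi}(\chi\sigma+\nu)\Big),
\end{equation}
where $M=C(\theta+1,\delta)$ and
\[
 C(s,\delta):=\left(2\eu\log(2/\delta)/s\right)^s.
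\]
The next statement shows that Proposition~\ref{pr:main} contains every valid bound of this form.

\begin{corollary}[Optimal multiplier]\label{cor:optimal}
Fix $\theta\geq0$, $\delta\in(0,1)$ and $M>0$.
\begin{itemize}
 \item[(i)] If $M\geq K(\theta,\delta)$, then under the hypotheses of Proposition~\ref{pr:main}, \eqref{eq:original} holds for each $\ell$ with probability at least $1-\delta$.
 \item[(ii)] If $M<K(\theta,\delta)$, this fails for some instance, even one in which \eqref{eq:eta} holds at every point of $\Hs$.
 \item[(iii)] If $s>0$ and $\theta\leq s\leq4\log(2/\delta)$, then $C(s,\delta)\geq K(\theta,\delta)$.
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix~\ref{proof:optimal}.
\end{proof}

In particular, the printed bound follows whenever $\theta+1\leq4\log(2/\delta)$. This covers every $\delta$ when $\theta\leq1.77$, and all sufficiently small $\delta$ for any $\theta$. Some restriction is unavoidable, because $C(\theta+1,\delta)<1\leq K(\theta,\delta)$ once $\theta+1>2\eu\log(2/\delta)$. For instance, the printed bound is false at $\theta=7$, $\delta=1/2$. The defect lies in the constant of \cite[Lemma~5]{source}. Bound \eqref{eq:main} holds for all $\theta$ and $\delta$.

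\subsubsection{The assumption on the random factors}
The proof shows that, for non-negative i.i.d.\ factors, \eqref{eq:products} is equivalent to $\eta\leq\chi$ almost surely; the converse implication is immediate. This limits the scope of the hypotheses. Suppose that \eqref{eq:eta} is imposed at every $\x\in\Hs$, and take $\x-\bar{\x}^{\ell+1}$ non-zero and supported in block $i$. When $u_i^\ell=0$ that block does not move, which forces $\eta(\ell+1)\geq1$. Hence $p_i=1$ for every non-trivial block.

The proof above does not use this consequence. Moreover, the same tools handle missed updates when \eqref{eq:products} is dropped, provided that the updates do not increase the error.

\begin{corollary}[Non-expansive updates]\label{cor:nonexpansive}
Let Assumptions~\ref{as:contractive} and~\ref{as:subweibull} hold, and suppose that $b_h\leq a_h$ almost surely for all $h$. Given $\ell\in\N$ and $\delta\in(0,1)$, put $k=\max\{1,\log(1/\delta)\}$. With probability at least $1-\delta$,
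\[
 \norm{\x^\ell-\bar{\x}^\ell}\leq\kappa\sqrt{\eu}\left(\rho^{\ell/k}\norm{\x^0-\bar{\x}^0}+\frac{k(\sigma+\nu k^{\theta/2})}{1-\rho}\right).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{proof:nonexpansive}.
\end{proof}

The condition holds, for example, when $u_1^h=\cdots=u_n^h$, since then the two norms coincide and $\hat{\T}^{h+1}$ is either $\I$ or $\T^{h+1}$. For gradient methods with this update pattern, \cite{ospina} states a bound with a smaller power of $\log(1/\delta)$.

\subsection{Averaged set-up}

\begin{proposition}[High prob. -- averaged operators]\label{pr:averaged-hp}
Let Assumptions~\ref{as:averaged} and~\ref{as:subweibull} hold, and fix $\ell\in\N$. Suppose there are random $\alpha(h)\in(0,1)$ such that, almost surely for $h\leq\ell$,
\begin{equation}\label{eq:alpha}
 b_h^2\leq a_h^2-\frac{1-\alpha(h)}{\alpha(h)}\nnorm{(\I-\T^{h+1})\x^h}^2.
\end{equation}
Let $\bar{\alpha}=\max_{h\leq\ell}\alpha(h)$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
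\[
 R_\ell\leq\frac{\kappa^2\bar{\alpha}}{1-\bar{\alpha}}\left(\frac{\norm{\x^0-\bar{\x}^0}^2}{\ell+1}+2\Delta\big(\sigma+K(\theta,\delta)\nu\big)\right).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:averaged-hp}.
\end{proof}

The bound in \cite[Proposition~4]{source} has an overall multiplier $C(\theta,\delta)$, an extra term $\sigma^2+\nu^2$, and $\sqrt{\pmin}\diam(\D)$ in place of $\Delta$. The last two quantities agree if the diameter is measured in the scaled norm of \cite{source}, as the Cauchy--Schwarz step there requires. With that reading, Proposition~\ref{pr:averaged-hp} implies their bound whenever $C(\theta,\delta)\geq K(\theta,\delta)$, and so for $0<\theta\leq4\log(2/\delta)$. We do not claim the factor $\sqrt{\pmin}$ for the unscaled diameter.

%------------------------------------------------------------
\appendices

\section{Proofs of Section~\ref{sec:mean}}
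Let $\ev[\ell]{\cdot}$ denote expectation given $\x^\ell$, and write $\z=\bar{\x}^{\ell+1}$. Since $\uv^\ell$ is independent of $\x^\ell$,
\begin{align}
 \ev[\ell]{b_\ell^2}
 &=\sum_i\frac{\pmin}{p_i}\Big(p_i\norm{\T_i^{\ell+1}\x^\ell-z_i}^2\nonumber\\
 &\hspace{2.5cm}+(1-p_i)\norm{x_i^\ell-z_i}^2\Big)\nonumber\\
 &=a_\ell^2-\pmin\left(\norm{\x^\ell-\z}^2-\norm{\T^{\ell+1}\x^\ell-\z}^2\right).\label{eq:identity}
\end{align}

\subsection{Proof of Proposition~\ref{pr:mean}}\label{proof:mean}
By contractiveness and \eqref{eq:norms}, the last bracket in \eqref{eq:identity} is at least $(1-\zeta^2)a_\ell^2$. Thus
\begin{equation}\label{eq:mean-contraction}
 \ev[\ell]{b_\ell^2}\leq\rho^2a_\ell^2.
\end{equation}
Minkowski's inequality and \eqref{eq:triangle} give $\norm{d_{\ell+1}}_2\leq\rho(\norm{d_\ell}_2+\sigma)+\nu$. Iterate and apply \eqref{eq:norms}. \qed

\subsection{Proof of Proposition~\ref{pr:averaged}}\label{proof:averaged}
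For real $s,t$ we have $s^2-t^2\leq2s(s-t)$. Since $a_h,d_{h+1}\in[0,\Delta]$, \eqref{eq:triangle} gives
\[
 a_h^2-d_h^2\leq2\Delta\sigma,\qquad d_{h+1}^2-b_h^2\leq2\Delta\varepsilon_h.
\]
Adding these inequalities and telescoping, we obtain
\begin{equation}\label{eq:telescope}
 \frac1{\ell+1}\sum_{h=0}^\ell(a_h^2-b_h^2)\leq\frac{\norm{\x^0-\bar{\x}^0}^2}{\ell+1}+2\Delta(\sigma+\bar{\varepsilon}),
\end{equation}
where $\bar{\varepsilon}:=\frac1{\ell+1}\sum_{h=0}^\ell\varepsilon_h$. By \eqref{eq:identity} and averagedness, the left-hand side has expectation at least $\pmin\frac{1-\alpha}{\alpha}\ev{R_\ell}$. Since $\ev{\bar{\varepsilon}}\leq\nu$, the claim follows. \qed

\section{Proofs of Section~\ref{sec:hp}}

\subsection{Proof of Corollary~\ref{cor:optimal}}\label{proof:optimal}
\emph{Proof of (i).} This follows from \eqref{eq:main} and $M\geq K(\theta,\delta)\geq1$.

\emph{Proof of (ii).} By \eqref{eq:K-explicit}, $K$ is continuous in $\delta$, so there is $q\in(\delta,1)$ with $K(\theta,q)>M$. Take $n=1$, $\Hs=\R$, $p_1=1$, $\T^\ell x=\chi x$, $\eta\equiv\chi$, $\sigma=0$ and $x^0=0$. Let the errors be i.i.d., equal to $\nu K(\theta,q)$ with probability $q$ and to zero otherwise. By \eqref{eq:K},
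\[
 \norm{\varepsilon_\ell}_{2k}=\nu K(\theta,q)\,q^{1/(2k)}\leq\nu k^{\theta/2},\qquad k\geq1,
\]
so all the hypotheses hold. At $\ell=1$, \eqref{eq:original} reads $\varepsilon_0\leq M\nu$, which fails with probability $q>\delta$.

\emph{Proof of (iii).} Take $k=4\log(2/\delta)/s\geq1$ in \eqref{eq:K}. Then $k^{\theta/2}\leq k^s$ and $\delta^{-1/(2k)}\leq\eu^{s/8}$. As $\eu^{1/8}<\eu/2$, we get $K(\theta,\delta)\leq(\eu k/2)^s=C(s,\delta)$. \qed

\subsection{Proof of Corollary~\ref{cor:nonexpansive}}\label{proof:nonexpansive}
By $b_h\leq a_h$ and \eqref{eq:mean-contraction},
\[
 \ev{b_h^{2k}}\leq\ev{a_h^{2k-2}\,\ev[h]{b_h^2}}\leq\rho^2\,\ev{a_h^{2k}}.
\]
Together with \eqref{eq:triangle} and \eqref{eq:noise}, this gives
\[
 \norm{d_{h+1}}_{2k}\leq\rho^{1/k}\norm{d_h}_{2k}+\sigma+\nu k^{\theta/2}.
\]
Iterate, using the concavity bound $1-\rho^{1/k}\geq(1-\rho)/k$. The claim follows from \eqref{eq:markov}, \eqref{eq:norms} and $\delta^{-1/(2k)}\leq\sqrt{\eu}$. \qed

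\subsection{Proof of Proposition~\ref{pr:averaged-hp}}\label{proof:averaged-hp}
By \eqref{eq:alpha} and \eqref{eq:norms}, the left-hand side of \eqref{eq:telescope} is at least $\frac{1-\bar{\alpha}}{\kappa^2\bar{\alpha}}R_\ell$ almost surely. Minkowski's inequality gives $\norm{\bar{\varepsilon}}_{2k}\leq\nu k^{\theta/2}$. As in the last step of the proof of Proposition~\ref{pr:main}, it follows that $\bar{\varepsilon}\leq K(\theta,\delta)\nu$ with probability at least $1-\delta$. \qed

%------------------------------------------------------------
\end{document}
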